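# A Short Optimality Proof for Energy-Efficient Transmission of Non-FIFO Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the optimality of Zhou and Liu's off-line scheduler for preemptible packets with arbitrary arrival instants and deadlines. Power is a fixed convex nondecreasing function $f$ of the rate, and energy is its time integral. The version of the problem that does not charge for idle time is covered when $f(0)=0$. We first prove the classical feasibility condition for earliest-deadline-first transmission. We then compare the scheduler with schedules that may leave bits unsent, charging each such bit at the slope of $f$ at the peak rate. This stronger statement follows by induction from one tangent inequality. The proof uses no convex program, optimality conditions or exchange argument, and it needs neither differentiability nor strict convexity of $f$.

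## I. Introduction

A transmitter whose power is convex in its rate saves energy by sending slowly and evenly, while deadlines limit how slowly it can send. The trade-off was resolved in [1] for a common deadline, and in [2] for individual deadlines that follow the First-In-First-Out (FIFO) order. Zhou and Liu [3] allowed arbitrary deadlines. Their scheduler serves the densest time interval at a constant rate, cuts that interval out of the time axis, and repeats. Their main result [3, Theorem 2] is that this minimizes energy.

The same algorithm was introduced for variable-speed processors by Yao, Demers and Shenker [4], and its optimality has been established in several ways. In [5], Bansal, Kimbrel and Pruhs formulated a convex program for the power function $x^\alpha$ and built Karush–Kuhn–Tucker (KKT) multipliers from the output of the algorithm. This is the shortest published proof known to us. In [3], conditions obtained from the KKT system are shown to be sufficient and are then verified by a long case analysis. In [6], speed scaling is treated as convex minimization under submodular constraints, a theory that goes back to [7].

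These proofs pass through a characterization of optimal schedules, although the algorithm itself is a simple recursion. A direct induction meets one obstacle. A competing schedule may use the densest interval for additional packets, and what is left of it after the cut then fails to deliver the remaining packets in full.

In this paper, we remove the obstacle by admitting such incomplete schedules from the start and charging for their unsent bits. The whole proof, including feasibility, consists of one lemma on earliest-deadline-first (EDF) transmission, two applications of that lemma, and one induction.

The EDF lemma is due to Horn [8], and we include its standard busy-period proof. Running EDF at a constant rate on all packets is the "$s$-schedule" of [9], [10]. Charges for unfinished work appear as a model in [11], and the price we use is the largest of the multipliers in the KKT approach. Our contribution is the way these ingredients are combined, in particular the induction hypothesis (5).

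## II. System Model

### A. Data Flow Model

An *instance* consists of a time axis $[0,T]$ and $N\ge 0$ packets, all known in advance. Packet $i$ has $B_i>0$ bits and a lifetime $\mathcal L_i=[a_i,d_i]\subseteq[0,T]$, where $a_i<d_i$. The arrival instants $a_i$ and deadlines $d_i$ may be in any order and may coincide across packets.

**Definition 1.** For an interval $J$ of length $|J|>0$, let

$$\mathcal H(J)=\{i:\mathcal L_i\subseteq J\},\qquad B(J)=\sum_{i\in\mathcal H(J)}B_i .$$

The *density* of $J$ is $B(J)/|J|$. The *peak density* $\rho$ of the instance is the largest density of an interval, with $\rho=0$ if $N=0$.

Shrinking $J$ to the smallest interval that contains the same lifetimes cannot lower its density. Hence, for $N\ge1$, the maximum is attained at an interval of the form $[a_k,d_l]$.

### B. Transmission Model

Sending at rate $x$ takes power $f(x)$, where $f:[0,\infty)\to[0,\infty)$ is convex and nondecreasing. The Gaussian channel with noise variance $\sigma^2$ gives $f(x)=\sigma^2(2^{2x}-1)$. We write $f'$ for the right derivative of $f$. It is finite and nondecreasing, and

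$$f(x)-f(y)\ge f'(y)(x-y),\qquad x,y\ge0. \tag{1}$$

**Definition 2.** A *partial schedule* gives each packet $i$ a measurable rate $r_i(t)\ge0$ that vanishes outside $\mathcal L_i$ and satisfies $\int r_i\le B_i$. It is *feasible* if $\int r_i=B_i$ for all $i$. We denote both the schedule and its total rate $\sum_i r_i$ by $r$.

This definition lets a competing schedule send several packets at once, which only strengthens the optimality result.

### C. Problem Formulation

The problem is to find

$$\min_{r\ \text{feasible}}\ E(r),\qquad E(r)=\int_0^T f(r(t))\,dt. \tag{2}$$

Reference [3] also states it in finite-dimensional form. There, packets are sent one at a time, packet $i$ has a constant rate $x_i$, and the objective is

$$\sum_i \frac{B_i}{x_i}\,f(x_i). \tag{3}$$

For such a schedule, (3) equals $E(r)$ minus $f(0)$ times the idle time. The two objectives therefore agree when $f(0)=0$, as for the Gaussian channel.

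The identification of (2) with (3) in [3] tacitly uses this normalization, and the result for (3) can fail without it. For example, take $f(x)=1+x^2$ and a single one-bit packet with lifetime $[0,2]$. The scheduler's rate $1/2$ gives the value $5/2$ in (3), whereas rate $1$ gives $2$. Problem (2) needs no normalization.

## III. The Optimal Off-line Policy

### A. Feasibility Conditions

Packet $i$ is *pending* at time $t$ if $a_i\le t<d_i$ and it has bits left. *EDF at rate $\rho$* always sends, at rate $\rho$, a pending packet with the earliest deadline, and it idles when no packet is pending. Ties are broken arbitrarily.

**Lemma 1.** *Let $\rho>0$. If $B(J)\le\rho|J|$ for every interval $J$, then EDF at rate $\rho$ delivers every packet.*

*Proof:* See Appendix A. $\square$

### B. The Optimal Transmission Scheduler

We state the scheduler recursively.

> **Algorithm 1** ([3], [4])
>
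> 1. If there are no packets, stay idle and stop.
> 2. Choose any interval $I=[u,v]$ of the form $[a_k,d_l]$ whose density is the peak density $\rho$.
> 3. On $I$, send the packets of $\mathcal H(I)$ by EDF at rate $\rho$.
> 4. Form the *reduced instance* on $[0,T-|I|]$ by deleting the packets of $\mathcal H(I)$ and replacing every other lifetime $[a_i,d_i]$ by $[\varphi(a_i),\varphi(d_i)]$, where
> $$\varphi(t)=\begin{cases}t,& t\le u,\\ u,& u<t\le v,\\ t-|I|,& t>v.\end{cases}\tag{4}$$
> 5. Run the algorithm on the reduced instance. At each time $t\notin I$, do what its output does at time $\varphi(t)$.

Unrolling the recursion gives Algorithm 1 of [3]. The EDF step there compares original deadlines instead of shifted ones. Since $\varphi$ is nondecreasing, this is one particular way of breaking ties.

The reduced instance has fewer packets. Its lifetimes have positive length, because none of the remaining packets has its lifetime inside $I$. Off $I$, the map $\varphi$ is one-to-one, preserves length, and covers the reduced axis except for the point $u$. Moreover, a time $t\notin I$ lies in $\mathcal L_i$ exactly when $\varphi(t)\in[\varphi(a_i),\varphi(d_i)]$. We therefore identify the reduced axis with

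$$I^c=[0,T]\setminus I .$$

A schedule of the reduced instance is then simply a schedule of the remaining packets on $I^c$.

**Lemma 2.** *Let $N\ge1$.*

1. *Step 3 delivers all packets of $\mathcal H(I)$, and its rate is $\rho$ almost everywhere on $I$.*
2. *The peak density $\bar\rho$ of the reduced instance is at most $\rho$.*

*Proof:* See Appendix B. $\square$

**Theorem 1.** *Let $f$ be convex and nondecreasing, and let $s$ be the output of Algorithm 1, with any choice of ties, on an instance of peak density $\rho$. Then $s$ is feasible, and every partial schedule $r$ satisfies*

$$\int_0^T\big(f(r)-f(s)\big)\,dt\ \ge\ f'(\rho)\int_0^T(r-s)\,dt. \tag{5}$$

*In particular, $s$ is optimal for (2). If $f(0)=0$, it is also optimal for (3).*

*Proof:* See Appendix C. $\square$

The last two assertions are the main theorem of [3]. Inequality (5) says that leaving bits unsent saves at most $f'(\rho)$ units of energy per bit. It suits induction because a partial schedule is still a partial schedule after $I$ is cut out, whereas a feasible schedule need not stay feasible.

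We now compare the work involved with that of the earlier proofs.

- **The KKT proofs [3], [5]** also need feasibility and the ordering of the rates. In addition, they divide time into epochs, set up a convex program, derive its optimality conditions, and check these conditions for every packet and every epoch of its lifetime. Here all of those steps are replaced by adding the two inequalities (6) and (7) of Appendix C.
- **An exchange proof** starts from an optimal schedule and shows that it must run at rate $\rho$ on $I$. It needs the existence of an optimum, together with strict convexity or a perturbation of $f$. Here the competitor is arbitrary and is never modified.
- **The case analyses in [3]** establish the ordering of the rates and the absence of idling separately. Here both follow from Lemma 1, and only the first round of the algorithm is ever examined.

**Remark.** The sufficient conditions of [3, Theorem 1] are not used above, but they also follow from (1), by the dual argument underlying [5]. They require a feasible schedule $s$ to send packets one at a time at constant rates $x_i$, with $s\ge x_i$ almost everywhere on $\mathcal L_i$. For any feasible $r$, this gives

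$$\int f'(s)\,r\ \ge\ \sum_i f'(x_i)B_i=\int f'(s)\,s ,$$

and hence $E(r)\ge E(s)$ by (1).

## IV. Conclusion

We gave a self-contained proof that the densest-interval scheduler minimizes the time integral of any convex nondecreasing power function, for off-line preemptive transmission with arbitrary arrivals and deadlines. The EDF lemma shows that each round is feasible and that the peak density does not rise. Once unsent bits are charged at the marginal power of the peak rate, optimality follows by induction along the algorithm's own recursion.

## Appendix A: Proof of Lemma 1

Suppose that packet $j$ has bits left at its deadline $d=d_j$. Call a packet *urgent* if its deadline is at most $d$. Let $w\ge0$ be the smallest time such that some urgent packet is pending at every instant of $(w,d)$. Packet $j$ is pending throughout $[a_j,d)$, so $w\le a_j$.

During $(w,d)$, EDF sends $\rho(d-w)$ bits, all from urgent packets. Each of these packets is pending from its arrival up to any instant at which it is sent. By the minimality of $w$, it therefore arrived no earlier than $w$. Thus all these bits belong to packets of $\mathcal H([w,d])$. This set also contains $j$, which has bits left. Hence $B([w,d])>\rho(d-w)$, contrary to the hypothesis. $\square$

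## Appendix B: Proof of Lemma 2

The packets of $\mathcal H(I)$ have $\rho|I|$ bits in total and can be sent only in $I$. So a schedule of rate at most $\rho$ that delivers them must send them at rate $\rho$, and send nothing else, almost everywhere on $I$.

Applying Lemma 1 to the packets of $\mathcal H(I)$ alone now gives part 1.

Applying Lemma 1 to all packets gives a feasible schedule of rate at most $\rho$, which must deliver the remaining packets within $I^c$. The reduced instance thus has a feasible schedule of rate at most $\rho$. None of its intervals can then have density above $\rho$, which is part 2. $\square$

## Appendix C: Proof of Theorem 1

We prove feasibility and (5) by induction on $N$. If $N=0$, then $r=s=0$ and both claims hold.

Let $N\ge1$. The schedule $s$ delivers $\mathcal H(I)$ by Lemma 2, and it delivers the other packets by the induction hypothesis. So $s$ is feasible.

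Let $r$ be any partial schedule. Almost everywhere on $I$ we have $s=\rho$, so (1) gives

$$\int_I\big(f(r)-f(s)\big)\ \ge\ f'(\rho)\int_I(r-s). \tag{6}$$

On $I^c$, the schedule $r$ is a partial schedule of the reduced instance, and $s$ is the algorithm's feasible output for that instance. Hence $\int_{I^c}(r-s)\le0$. The induction hypothesis and $\bar\rho\le\rho$ then give

$$\int_{I^c}\big(f(r)-f(s)\big)\ \ge\ f'(\bar\rho)\int_{I^c}(r-s)\ \ge\ f'(\rho)\int_{I^c}(r-s). \tag{7}$$

Adding (6) and (7) yields (5) and completes the induction.

If $r$ is feasible, then $r$ and $s$ send the same number of bits. The right side of (5) is then zero, so $E(r)\ge E(s)$. Finally, $s$ sends packets one at a time, each at a constant rate. It is therefore admissible for (3), whose objective equals $E$ when $f(0)=0$. $\square$
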